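# Which Lyapunov Inequalities Guarantee Global Stability of Lotka-Volterra Systems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several general tests for global attractivity in Lotka-Volterra systems require $MA+(MA)^T$ to be negative definite. Here $A$ is the interaction matrix, in units in which the interior equilibrium is $(1,\dots,1)$, and $M$ is a constant multiplier of a special form. This paper determines all invertible multipliers for which such a test is valid.

For three or more species, the inequality excludes interior periodic orbits for every $A$ if and only if all off-diagonal entries of $M^{-1}$ are equal. For symmetric positive definite $M$, this means that the simplex with Gram matrix $M^{-1}$ has concurrent altitudes. For two or more species, the inequality guarantees global asymptotic stability if and only if $M$ is symmetric positive definite and the altitudes meet in the closed simplex. No other multiplier guarantees even that all interior solutions are bounded and persistent. We also determine the symmetric positive definite multipliers that are valid for competitive systems of three or more species. In each case, the search for a valid multiplier is a linear matrix inequality.

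## 1. Introduction

A stable linearization does not make the interior equilibrium of a Lotka-Volterra system globally attractive (see [9]). Certain quadratic Lyapunov functions of the linearization nevertheless carry global information. Three general results of this kind are known. Each rests on negative definiteness of the symmetric part of $MA$, where $A$ is the normalized interaction matrix.

**(A)** In the Volterra-Lyapunov theorem [5, 9], the multiplier $M$ is positive diagonal.

**(B)** The eigenvector conditions of Zeeman and Zeeman [15] and of Baigent and Hou [1] amount to a multiplier built from a left eigenvector of $A$, as shown in [10].

**(C)** Karafyllis [10] allows $M=diag(k)+bkk^T$, under boundedness or persistence assumptions. His result includes (A) and (B) and applies to further systems.

It is natural to ask how much further the class of multipliers can be enlarged. One might try a perturbation of rank two, a block-diagonal matrix, or a non-symmetric matrix.

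We show that, for three or more species, the multipliers in (C) and their invertible limits are the only possible ones. For every other invertible $M$, some system passes the test and has a periodic orbit (Theorem 1). The statement concerns the dynamics, so it does not depend on the form of a proposed Lyapunov function. We then determine the multipliers that give global stability with no further assumption (Theorem 2), and the symmetric positive definite multipliers that do so for competitive systems (Theorem 3). To our knowledge, converse results of this kind have not been considered before.

The necessity proofs use two independent obstructions. The first is a Hopf bifurcation, whose direction we control through polynomial identities on the complex cone $v^TMv=0$. The second is a solution that spirals towards a heteroclinic cycle. Both lead to the same algebraic condition.

Section 2 states the results. Section 3 gives examples and identifies the parts that were already known. Section 4 contains the proofs, and Section 5 discusses what remains open.

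**Notation.**

- We write $1_n=(1,\dots,1)^T$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $e_0=-1_n$. For $x\in\mathrm{int}(\mathbb R^n_+)$ we put $x_0=1$ and $u_j=\ln x_j$, so that $u_0=0$. Then
$$\sum_{j=0}^n e_j=0,\qquad x-1_n=\sum_{j=0}^n x_je_j .$$
- For a square matrix $C$ we put $C^S=(C+C^T)/2$. The symbol $\prec0$ means negative definite.
- The entrywise product of vectors is $a\circ b$, and $a^2=a\circ a$. The imaginary unit is $\mathrm i$. Transposition never includes complex conjugation.

## 2. Main Results

After a change of units, a Lotka-Volterra system with an interior equilibrium reads
$$\dot x=diag(x)A(x-1_n),\qquad x\in\mathbb R^n_+ . \tag{1}$$
Its vector of intrinsic growth rates is $r=-A1_n$. We use the following terms.

- The matrix $A$ is *competitive* if all its entries are negative.
- A solution is *interior* if it starts in $\mathrm{int}(\mathbb R^n_+)$. It is *persistent* if it stays in a compact subset of $\mathrm{int}(\mathbb R^n_+)$ for all $t\ge0$. Thus persistence includes boundedness.
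- The point $1_n$ is *globally attractive* if every interior solution exists for all $t\geq 0$ and tends to $1_n$. It is *globally asymptotically stable* (GAS) if it is also Lyapunov stable.

For an invertible $M\in\mathbb R^{n\times n}$, not necessarily symmetric, define
$$\Sigma=M^{-1},\qquad K(M)=\{A\in\mathbb R^{n\times n}:(MA)^S\prec0\}. \tag{2}$$
We call $M$ **orthocentric** if all off-diagonal entries of $\Sigma$ are equal, that is,
$$\Sigma=diag(d)+d_01_n1_n^T,\qquad d=(d_1,\dots,d_n)^T\in\mathbb R^n,\quad d_0\in\mathbb R. \tag{3}$$

**Theorem 1:** *Let $n\ge3$ and let $M$ be invertible. The following are equivalent.*

**(a)** *For every $A\in K(M)$, every persistent solution of (1) tends to $1_n$.*

**(b)** *For no $A\in K(M)$ does (1) have a non-constant interior periodic solution.*

**(c)** *$M$ is orthocentric.*

*If (c) fails, then $A\in K(M)$ can be chosen so that (1) has a periodic orbit in any prescribed neighbourhood of $1_n$. If in addition $M$ is symmetric positive definite, then this $A$ can be chosen competitive.*

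**Theorem 2:** *Let $n\ge2$ and let $M$ be invertible. The following are equivalent.*

**(a)** *For every $A\in K(M)$, the point $1_n$ is GAS.*

**(b)** *For every $A\in K(M)$, every interior solution of (1) is persistent.*

**(c)** *$M$ is orthocentric and $d_0,d_1,\dots,d_n\ge0$.*

**Theorem 3:** *Let $n\ge3$ and let $M$ be symmetric positive definite. The following are equivalent.*

**(a)** *For every $A\in K(M)$ with $r\in\mathbb R^n_+$, the point $1_n$ is GAS.*

**(b)** *For every competitive $A\in K(M)$, the point $1_n$ is globally attractive.*

**(c)** *$M$ is orthocentric and $d_1,\dots,d_n\ge0$.*

The name comes from Euclidean geometry (see [3]). If $M$ is symmetric positive definite, then $\Sigma$ is the Gram matrix of the edges $P_i-P_0$ of a simplex $P_0P_1\dots P_n$. Condition (3) says that the altitudes of this simplex meet in one point, the orthocenter. In that case $d_j$ is the inner product of any two distinct edges issuing from $P_j$.

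The Volterra-Lyapunov theorem is the case in which the orthocenter is $P_0$, while Theorem 2 allows it to lie anywhere in the closed simplex. The altitudes of a triangle always meet, in agreement with the absence of limit cycles for two species. The proofs do not use this interpretation.

For symmetric $M$, the inequality $(MA)^S\prec0$ is equivalent to $(A\Sigma)^S\prec0$. For orthocentric $M$ it therefore reads
$$\left(A\,diag(d)-d_0\,r1_n^T\right)^S\prec0, \tag{4}$$
which is linear in $(d_0,d)$. Any solution of (4) makes the matrix (3) invertible. The sufficiency parts of Theorems 2 and 3 follow from the next result.

**Proposition 1:** *Suppose that (4) holds for some $d\in\mathbb R^n_+$ and $d_0\in\mathbb R$. If $d_0\ge0$ or $r\in\mathbb R^n_+$, then $1_n$ is GAS for (1).*

Its proof uses the function
$$V(x)=\sum_{\substack{0\le j\le n\\ d_j\ne0}}\frac1{d_j}\,f\!\left(\frac{x_j}{G(x)}\right),\qquad G(x)=\prod_{i=1}^n x_i^{w_i},\qquad w=d_0M1_n, \tag{5}$$
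where $f(s)=s-1-\ln s$.

Theorem 2 and (4) show that a single convex feasibility problem exhausts all tests of this type.

**Corollary 1:** *Let $n\ge2$. A matrix $A$ lies in some cone $K(M)$ all of whose members make $1_n$ GAS if and only if (4) has a solution with $d_0,\dots,d_n\ge0$.*

## 3. Examples and Comparison with Existing Results

If an orthocentric matrix is block-diagonal with at least two blocks, then $d_0=0$ and the matrix is diagonal. Hence no block-diagonal extension of the Volterra-Lyapunov theorem is possible. Here is an explicit instance.

**Example 1:** Let
$$M=\begin{bmatrix}2&-1&0\\-1&1&0\\0&0&1\end{bmatrix},\qquad A=\begin{bmatrix}1&-5&0\\2&-9&-4\\-4&0&-1\end{bmatrix}. \tag{6}$$
Then $z^TMAz=-(2z_2+z_3)^2$, and the eigenvalues of $A$ are $-9$ and $\pm3\mathrm i$. The matrix $A/3$ has the form (11) below, with
$$v=\tfrac1{\sqrt{18}}(1-2\mathrm i,\,-1-\mathrm i,\,2+2\mathrm i)^T .$$
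In formula (12) one finds $\Theta(v)=\frac2{81}(-1+\mathrm i)$ and
$$\ell_1=\mathrm{Im}\,\Theta(v)-\mathrm{Re}\frac{\Theta(v)}{3+2\mathrm i}=\frac{28}{1053}>0 .$$
For all small $\varepsilon>0$, the Hurwitz matrix $A-\varepsilon M^{-1}$ therefore belongs to $K(M)$ and gives a system with a periodic orbit. $\triangleleft$

I. Relation with the results in [10]

If $M$ is orthocentric and $d_1,\dots,d_n\neq0$, the Sherman-Morrison formula gives
$$M=diag(k)+bkk^T,\qquad k_i=\frac1{d_i},\qquad b=-\frac{d_0}{1+d_0k^T1_n}. \tag{7}$$
Conversely, every invertible matrix $diag(k)+bkk^T$ is orthocentric. The remaining orthocentric matrices have one $d_i=0$ with $i\ge1$, and are limits of these.

In case (7), the function (5) is the function $V$ of [10], and the implication (c)$\Rightarrow$(a) of Theorem 1 is contained in Theorem 1(a) of [10]. Functions of this shape also occur as Hamiltonians in [13]. What is new in Theorem 1 is the converse. The theorem in [10] also treats semidefinite inequalities with additional parameters, which we do not study.

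II. Relation with the Volterra-Lyapunov theorem and evolutionary stability

For $d_0=0$, Proposition 1 is the Volterra-Lyapunov theorem. When all $d_j$ are positive, Hofbauer's transformation [7] turns it into the global stability theorem for an interior evolutionarily stable state [8]. Theorem 2 shows that these classical cases and their limits are exhaustive, even if one asks only for persistence.

III. Relation with the eigenvector conditions

For $k\in\mathrm{int}(\mathbb R^n_+)$ and $b>0$ we have $d_0<0$. In this case [10] obtains global attractivity by assuming that all interior solutions are persistent. Proposition 1 removes that assumption when the inequality is strict and $r\in\mathbb R^n_+$.

By Section 3 of [10], the algebraic conditions of [1] for a left eigenvector $\alpha$ yield a multiplier with $k=\alpha$ and $b\ge0$. So the permanence hypothesis of [1] is not needed when $\alpha$ is positive and $r\in\mathbb R^n_+$.

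The linear form (4) also allows one to prove that no valid multiplier exists, by duality as in [2].

**Example 2:** Consider
$$A=-\begin{bmatrix}5&10&2\\4&7&11\\10&2&8\end{bmatrix},\qquad X=\begin{bmatrix}50&-25&-15\\-25&42&-22\\-15&-22&34\end{bmatrix}.$$
The matrix $A$ comes from [15], and a numerical search for a multiplier in [10] was unsuccessful. The matrix $X$ is positive semidefinite, since its leading $2\times2$ block is positive definite and $X(4,5,5)^T=0$.

The diagonal of $XA$ vanishes, and $1_3^TXA1_3=0$. Hence $\mathrm{tr}(XA\Sigma)=0$ for every $\Sigma$ of the form (3), and (4) has no solution. By Theorem 1, every cone $K(M)$ containing $A$ also contains a matrix with a periodic orbit. No test of the form (2) can therefore prove global attractivity for this system. $\triangleleft$

## 4. Proofs of the Main Results

We begin with two elementary facts.

**Lemma 1:** *Let $E\subseteq\mathbb R^n$ be a subspace, and let $T:E\to\mathbb R^n$ be linear with $z^TMTz<0$ for $z\in E\setminus\{0\}$. Then some $A\in K(M)$ agrees with $T$ on $E$.*

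**Proof:** Let $\Pi_E$ be the Euclidean projection onto $E$, and put $A=T\Pi_E-\lambda\Sigma(I-\Pi_E)$. For $z=z_1+z_2$ with $z_1\in E$ and $z_2\perp E$,
$$z^TMAz=z_1^TMTz_1+z_2^TMTz_1-\lambda|z_2|^2 .$$
This form is negative definite for large $\lambda$. $\triangleleft$

**Lemma 2:** *If $M$ is symmetric positive definite, then the open set*
$$\mathcal C=\{\nu\in\mathrm{int}(\mathbb R^n_+):\Sigma\nu\in\mathrm{int}(\mathbb R^n_+)\}$$
*is non-empty.*

**Proof:** A minimizer of $\nu^T\Sigma\nu$ on $\{\nu\in\mathbb R^n_+:1_n^T\nu=1\}$ satisfies $(\Sigma\nu)_j\ge\nu^T\Sigma\nu>0$ for all $j$. Perturb it into $\mathrm{int}(\mathbb R^n_+)$. $\triangleleft$

### 4.1. Sufficiency

Let $M$ be orthocentric and let $A\in K(M)$. The identity $\Sigma Mu=u$ and the definition of $w$ give
$$d_j\,e_j^TMu=u_j-w^Tu=\ln(x_j/G),\qquad j=0,\dots,n. \tag{8}$$
In particular, $x_j=G$ whenever $d_j=0$. Since $\dot u=A(x-1_n)$, we obtain
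$$\dot V=\sum_{j=0}^n\left(\frac{x_j}G-1\right)e_j^TM\dot u=\frac{(x-1_n)^TMA(x-1_n)}{G(x)}. \tag{9}$$
This is negative for $x\ne1_n$. By LaSalle's theorem, every persistent solution tends to $1_n$. This proves (c)$\Rightarrow$(a) in Theorem 1.

**Proof of Proposition 1:** Define $M$ by (3). Suppose first that $d_0\ge0$. Then $V\ge0$. On a sublevel set of $V$, all the numbers $u_j-w^Tu$ are bounded. Since $u_0=0$, the vector $u$ is bounded there. In the same way, $V=0$ only for $u=0$. By (9), $1_n$ is GAS.

Now let $d_0=-\delta<0$ and $r\in\mathbb R^n_+$. The diagonal entries in (4) are $A_{ii}d_i+\delta r_i<0$, so $d_i>0$ for $i=1,\dots,n$. Put
$$y=diag(d)^{-1}x,\qquad L(x)=1-\delta1_n^Ty .$$
Then $x-1_n=\Sigma y-L1_n$, and therefore
$$\dot L=-\delta\,y^TA\Sigma y-\delta L\,y^Tr .$$
On $\{x\in\mathbb R^n_+:L(x)\le0\}$ we have $1_n^Ty\ge1/\delta$, so $\dot L$ is bounded below there by a positive constant. It follows that $L(1_n)>0$, that every solution is bounded, and that every solution enters $\{L>0\}$.

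From $\Sigma\,diag(d)^{-1}1_n=L(1_n)1_n$ we get $w_i=-\delta/(d_iL(1_n))<0$. By (8) the logarithmic terms in (5) cancel, so
$$\delta V(x)=L(1_n)-L(x)\prod_{i=1}^n x_i^{|w_i|}.$$
Thus $L(x)\prod_i x_i^{|w_i|}$ is non-decreasing and eventually positive along each interior solution. Its positive superlevel sets are compact subsets of $\mathrm{int}(\mathbb R^n_+)$. Every interior solution is therefore persistent and tends to $1_n$.

Finally, $L(1_n)>0$ and the Cauchy-Schwarz inequality show that $\Sigma$ is positive definite. Hence $A$ is Hurwitz and $1_n$ is stable. $\triangleleft$

### 4.2. Proof of Theorem 1

The implication (a)$\Rightarrow$(b) is clear. It remains to construct periodic orbits when $M$ is not orthocentric.

**Hopf's Theorem (see [6] and Section 5.4 of [11]):** *Consider an analytic family of vector fields with parameter $\varepsilon$ and equilibrium $u=0$. At $\varepsilon=0$, let the field be*
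$$Au+\tfrac12B(u,u)+\tfrac16C(u,u,u)+\cdots,$$
*with $B$ and $C$ symmetric multilinear. Suppose that $\pm\mathrm i$ are simple eigenvalues of $A$ and its only eigenvalues on the imaginary axis. Suppose also that the eigenvalue $\mu(\varepsilon)$ continuing $\mathrm i$ satisfies $\mathrm{Re}\,\mu'(0)\ne0$. Then non-constant periodic orbits exist with $(u,\varepsilon)$ arbitrarily close to $(0,0)$.*

*Let $Av=\mathrm iv$, $y^TA=\mathrm iy^T$, $y^Tv=1$, and*
$$\ell_1=\tfrac12\mathrm{Re}\,y^T\left[C(v,v,\bar v)-2B(v,A^{-1}B(v,\bar v))+B(\bar v,(2\mathrm iI-A)^{-1}B(v,v))\right]. \tag{10}$$
*If $\ell_1\neq0$, these orbits occur for all small $\varepsilon$ with $\varepsilon\,\ell_1\,\mathrm{Re}\,\mu'(0)<0$.*

For (1) in the coordinates $u$, we have $B(a,b)=A(a\circ b)$ and $C(a,b,c)=A(a\circ b\circ c)$.

*Step 1: Non-symmetric multipliers.* Suppose $M\ne M^T$. We first find $U\in\mathbb R^{n\times2}$ such that $M_2=U^TMU$ is non-symmetric and has positive determinant. Note that
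$$\det M_2=\det M_2^S+\tfrac14\big((M_2)_{12}-(M_2)_{21}\big)^2 .$$
If $M^S$ is definite on some plane, take a basis of that plane and perturb it so that $M_2$ is non-symmetric. Otherwise $M^S$ has at most one eigenvalue of each sign. Since $n\ge3$, there is then $z\neq0$ with $M^Sz=0$, and $U=[z,\ Mz]$ works.

Let $\Omega\neq 0$ be a skew-symmetric $2\times2$ matrix, and put $J=M_2^{-1}(-I+t\Omega)$. Then $\det J>0$. Since $\mathrm{tr}(M_2^{-1}\Omega)\ne0$, we can choose $t$ with $\mathrm{tr}\,J=0$.

Apply Lemma 1 to the map $Us\mapsto UJs$ on the range $E$ of $U$. After scaling, we get $A\in K(M)$ with eigenvalues $\pm\mathrm i$ on the invariant plane $E$. Adding a small multiple of $I-\Pi_E$ moves all other eigenvalues off the imaginary axis. Since $K(M)$ is open, Hopf's theorem for the family $A+\varepsilon I$ finishes this case.

*Step 2: The Lyapunov coefficient for symmetric multipliers.* From now on $M=M^T$. On $\mathbb C^n$ define
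$$\langle a,b\rangle=a^TMb,\qquad Q(v)=\langle v,v\rangle,\qquad \mathcal N=\{v:Q(v)=0\},$$
$$\xi(v)=\Sigma(v\circ Mv),\qquad \tau(v)=\langle v,v^2\rangle .$$
Thus $\langle\xi(v),a\rangle=\langle v,v\circ a\rangle$ for all $a$. The polynomial $Q$ is irreducible because its rank is at least three.

Call $v\in\mathcal N$ *admissible* if the real number $\langle v,\bar v\rangle$ is non-zero. Scale such a $v$ so that $\chi=\langle v,\bar v\rangle=\pm1$. Let $E$ be the plane spanned by $\mathrm{Re}\,v$ and $\mathrm{Im}\,v$. The map
$$\Pi a=a-\chi\langle\bar v,a\rangle v-\chi\langle v,a\rangle\bar v$$
projects $\mathbb C^n$ onto $H=\{a:\langle v,a\rangle=\langle\bar v,a\rangle=0\}$.

Choose a real symmetric positive semidefinite matrix $N$ with kernel $E$, and a number $\lambda>0$. Define the real matrix
$$A=\mathrm i\chi(v\bar v^T-\bar vv^T)M-\lambda\Sigma N. \tag{11}$$
Then $(MA)^S=-\lambda N$ and $Av=\mathrm iv$, and the normalized left eigenvector is $y=\chi M\bar v$. The space $H$ is invariant, and $A=-\lambda\Sigma N$ on $H$.

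There is no eigenvalue on the imaginary axis in $H$. Indeed, if $Aa=\mathrm i\omega a$ with $a\in H$ and $\omega\in\mathbb R$, then
$$0=\mathrm{Re}\,\bar a^TMAa=-\lambda\bar a^TNa,$$
which forces $a=0$.

For $\varepsilon>0$ we have $A-\varepsilon\Sigma\in K(M)$. For this family, $\mu'(0)=-y^T\Sigma v=-\chi|v|^2$. It is therefore enough to choose $v$, $N$ and $\lambda$ so that $\chi\ell_1>0$.

Using $y^TA=\mathrm iy^T$ and $(2\mathrm iI-A)^{-1}A=-I+2\mathrm i(2\mathrm iI-A)^{-1}$, formula (10) becomes
$$\ell_1=\mathrm{Re}\,y^T\Big(\bar v\circ\big[-\mathrm iI-(2\mathrm iI-A)^{-1}\big]v^2\Big).$$
The operator in square brackets annihilates $v$ and multiplies $\bar v$ by $-2\mathrm i/3$. The component of $v^2$ along $\bar v$ is $\chi\tau(v)\bar v$, and it contributes the purely imaginary number $-\frac{2\mathrm i}3|\tau(v)|^2$. Hence
$$\chi\ell_1=\mathrm{Im}\,\Theta(v)-\mathrm{Re}\langle\xi(\bar v),h\rangle, \tag{12}$$
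where
$$\Theta(v)=\langle\xi(\bar v),\Pi v^2\rangle,\qquad h=(2\mathrm iI-A)^{-1}\Pi v^2\in H .$$
Since $\Sigma N$ is invertible on $H$, we have $h\to0$ as $\lambda\to\infty$.

Define the polynomials
$$\Gamma(v,q)=\langle v,q\rangle\langle\xi(q),v^2\rangle-\langle q,v^2\rangle\langle q,q\circ v\rangle,\qquad \Phi(v,q)=\Gamma(v,q)-\Gamma(q,v). \tag{13}$$
Expanding $\Pi$ gives $\chi\Theta(v)=\Gamma(v,\bar v)-|\tau(v)|^2$. Consequently $\Phi(v,\bar v)=2\mathrm i\chi\,\mathrm{Im}\,\Theta(v)$.

Claim 1: If a polynomial $P(v,q)$ is not identically zero on $\mathcal N\times\mathcal N$, then the admissible $v$ with $P(v,\bar v)\ne0$ are dense in $\mathcal N$.

Proof of Claim 1: Fix $a\in\mathcal N\setminus\{0\}$ and put $\varphi(t)=2\langle t,a\rangle t-Q(t)a$. The map $\varphi$ sends $\mathbb C^n$ into $\mathcal N$. Its image contains every $v\in\mathcal N$ with $\langle v,a\rangle\ne0$, so it is dense in the irreducible variety $\mathcal N$.

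Substituting $v=\varphi(t)$ and $q=\overline{\varphi(\bar s)}$ in $\langle v,q\rangle P(v,q)$ therefore gives a non-zero polynomial in $(t,s)$. Such a polynomial is non-zero at $(t,\bar t)$ for a dense set of $t$. $\triangleleft$

*Step 3: The case $\Phi\not\equiv0$ on $\mathcal N\times\mathcal N$.* By Claim 1 and homogeneity, there is a normalized admissible $v$ with $\mathrm{Im}\,\Theta(v)\neq0$. Replacing $v$ by $\bar v$ conjugates $\Theta$, so we may assume $\mathrm{Im}\,\Theta(v)>0$. By (12), $\chi\ell_1>0$ for large $\lambda$.

*Step 4: The case $\Phi\equiv0$ on $\mathcal N\times\mathcal N$.* Here we use the assumption that $M$ is not orthocentric.

Claim 2: In this case $Q$ divides $\tau$.

Proof of Claim 2: Let $v\in\mathcal N\setminus\{0\}$, and let $a$ be tangent to $\mathcal N$ at $v$, so that $\langle v,a\rangle=0$. Put $X=\langle a,v^2\rangle$ and $Y=\langle v,v\circ a\rangle$. Differentiate $\Phi(v,q)$ at $q=v$ in the direction $a$. The terms containing $\langle v,q\rangle$ contribute nothing, and we get
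$$0=\tau(v)\big(-(2X+Y)+3Y\big)=2\tau(v)\langle\zeta(v),a\rangle,\qquad \zeta(v)=\xi(v)-v^2 .$$
So $\tau(v)\zeta(v)$ is a multiple of $v$ on $\mathcal N$. Hence $Q$ divides $\tau\cdot(v_j\zeta_k-v_k\zeta_j)$ for all $j,k$.

Suppose that $Q$ does not divide $\tau$. Then $v_j\zeta_k-v_k\zeta_j=Q\Lambda_{jk}$ with real linear forms $\Lambda_{jk}=-\Lambda_{kj}$. For distinct $j,k,l$ these satisfy
$$v_l\Lambda_{jk}+v_j\Lambda_{kl}+v_k\Lambda_{lj}=0 .$$
Thus $\Lambda_{jk}$ vanishes when $v_j=v_k=0$, and we may write $\Lambda_{jk}=\gamma_{jk}v_j-\gamma_{kj}v_k$. The coefficient of $v_jv_l$ gives $\gamma_{jk}=\gamma_{lk}$. Call this common value $\gamma_k$.

Now $v_j(\zeta_k-Q\gamma_k)=v_k(\zeta_j-Q\gamma_j)$ for all $j,k$. So $\zeta=Q\gamma+\beta(v)v$ for a linear form $\beta$. Since $\langle\zeta(v),v\rangle\equiv0$, we have $\beta(v)=-\langle\gamma,v\rangle$. With $w=M\gamma$ this becomes
$$v\circ Mv-Mv^2=Q(v)w-(w^Tv)Mv. \tag{14}$$
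In coordinate $k$ of (14), compare the coefficients of $v_j^2$ and of $v_jv_l$, for distinct $j,k,l$:
$$(1-w_j)M_{kj}+w_kM_{jj}=0,\qquad 2w_kM_{jl}=w_jM_{kl}+w_lM_{kj}.$$
Permuting the indices in the second relation yields $w_kM_{lj}=w_lM_{kj}$.

All $2\times2$ minors of $[e_j-w,\ Me_j]$ therefore vanish. Since $Me_j\ne0$, there are numbers $d_j$ with $e_j-w=d_jMe_j$, that is, $\Sigma e_j=d_je_j+\gamma$ for $j=1,\dots,n$. Symmetry of $\Sigma$ forces all entries of $\gamma$ to be equal. So $M$ is orthocentric, a contradiction. $\triangleleft$

Write $\tau=Q\beta$ with $\beta$ linear. Taking gradients at points of $\mathcal N$ gives $Mv^2+2v\circ Mv=2\beta(v)Mv$, that is,
$$\xi(v)=\beta(v)v-\tfrac12v^2,\qquad v\in\mathcal N .$$
For admissible $v$ we have $\mathrm{Im}\,\Theta(v)=0$ and $\Pi\bar v^2=(-2\mathrm iI-A)\bar h$. Formula (12) then gives
$$\chi\ell_1=\tfrac12\mathrm{Re}\langle(-2\mathrm iI-A)\bar h,h\rangle=\tfrac\lambda2\,\bar h^TNh .$$
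This is positive provided that $v,\bar v,v^2$ are linearly independent.

Such a $v$ exists. The polynomial $Q$ does not divide $v_1v_2(v_2-v_1)$, so $v$ and $v^2$ are independent for some $v\in\mathcal N$. Since $\mathcal N$ spans $\mathbb C^n$ and $n\ge3$, some $3\times3$ minor of $[v,\ q,\ v^2]$ is not identically zero on $\mathcal N\times\mathcal N$. Claim 1 applies to this minor.

*Step 5: Competitive examples.* Let $M$ be symmetric positive definite and not orthocentric. At each of $e_1$, $e_2$ and $e_1+e_2$ we have $\tau=Q\ne0$. So $\tau/Q$ is not a linear form, and by Claim 2 we are in the case of Step 3.

Choose $\nu_0\in\mathcal C$ by Lemma 2. Choose two $M$-orthonormal real vectors $a_1,a_2$ with $\nu_0^Ta_1=\nu_0^Ta_2=0$. By Claim 1, the vector $v$ of Step 3 can be taken, up to conjugation, arbitrarily close to $(a_1+\mathrm ia_2)/\sqrt2$. Then $\nu=(I-\Pi_E)\nu_0$ still lies in $\mathcal C$.

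Take $N=\nu\nu^T+\eta(I-\Pi_E)$ with $\eta>0$ so small that all entries of $\Sigma N$ are positive. For large $\lambda$ the matrix (11) is competitive, and so is $A-\varepsilon\Sigma$ for small $\varepsilon$. The proof is complete. $\triangleleft$

### 4.3. Proof of Theorem 2

Proposition 1 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear. Before proving (b)$\Rightarrow$(c), we introduce some tools that also serve for Theorem 3.

Dividing the vector field by $\sum_{m=0}^nx_m$ does not change the orbits. It gives
$$u'=\sum_{m=0}^n\sigma_mAe_m,\qquad \sigma_m=\frac{\exp(u_m)}{\sum_{l=0}^n\exp(u_l)}. \tag{15}$$
An interior solution of (1) is persistent exactly when the corresponding solution of (15) is bounded for $t\ge0$.

**Lemma 3:** *Let $i\in\{0,\dots,n\}$ and $z=\sum_{j\ne i}\sigma_j^*e_j$, where all $\sigma^*_j>0$ for $j\neq i$. If $Az=-e_i$, then (1) has an interior solution that is not persistent.*

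**Proof:** Put $\sigma_i^*=0$ and normalize $\sum_j\sigma_j^*=1$, so that $Az=-\gamma e_i$ with $\gamma>0$. In the variables $\sigma$, system (15) is the replicator equation
$$\sigma_j'=\sigma_j\Big(\pi_j-\sum_m\sigma_m\pi_m\Big),\qquad \pi_0=0,\quad(\pi_1,\dots,\pi_n)^T=A\sum_m\sigma_me_m .$$
At $\sigma^*$ all $\pi_j$ with $j\ne i$ are equal, and $\pi_i$ is smaller by $\gamma$. So $\sigma^*$ is an equilibrium, and the coordinate $\sigma_i$ is a left eigenvector of its linearization with eigenvalue $-\gamma$. This coordinate cannot vanish on the whole stable subspace. The local stable manifold therefore contains a point with all coordinates positive. $\triangleleft$

For distinct $j,m\in\{0,\dots,n\}$ define $c_{jm}=-e_j^TMe_m$. If $M$ is orthocentric and all of $d_0,\dots,d_n$ are non-zero, then (7) gives $b\ne0$ and
$$c_{jm}=-\frac b{d_jd_m},\qquad\det\Sigma=-\frac{d_0d_1\cdots d_n}b. \tag{16}$$
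If $M$ is orthocentric and positive definite, then $d_j+d_m>0$ for all $j\neq m$. Indeed, these sums are the values of $z^T\Sigma z$ at the vectors $e_i$ and $e_i-e_l$ with $1\le i\ne l\le n$.

Assume (b) for the rest of this subsection.

*Step 1: All $c_{jm}$ are non-negative.* Suppose $c_{ji}<0$. Take $z$ as in Lemma 3, with $\sigma^*_j$ much larger than the other weights. Then $z^TMe_i>0$. Lemma 1 gives $A\in K(M)$ with $Az=-e_i$, and Lemma 3 contradicts (b).

*Step 2: A rank condition.* For points $a_0,\dots,a_n\in\mathbb R^2$ define
$$F=\sum_{m=0}^ne_ma_m^T,\qquad h_j=F^TM^Te_j=\sum_{m\ne j}c_{jm}(a_j-a_m). \tag{17}$$

Claim 3: For every choice of the points, the $(n+1)\times3$ matrix with rows $(h_j^T,\ \det[a_j,h_j])$ has rank at most two.

Proof of Claim 3: Fix three rows $i,j,k$. The corresponding minor is a polynomial in the points. It suffices to show that it vanishes on the open set where $a_i,a_j,a_k$ form a triangle containing all other points in its interior.

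On this set, Step 1 gives
$$h_i=C_{ij}(a_i-a_j)+C_{ik}(a_i-a_k),\qquad C_{ij},C_{ik}\ge0,$$
and similarly for $h_j$ and $h_k$. An invertible affine map of the plane preserves these coefficients and multiplies the minor by a non-zero number. For the triangle $(0,0),(1,0),(0,1)$ the minor equals
$$C_{ik}C_{kj}C_{ji}-C_{ij}C_{jk}C_{ki}.$$
Suppose it is non-zero. After relabelling, we may assume $C_{ij}C_{jk}C_{ki}>C_{ik}C_{kj}C_{ji}$. We may also take the triangle to be equilateral with unit sides. We will construct an unbounded solution of (15).

Let $J$ be the skew-symmetric $2\times2$ matrix with $(a_j-a_i)^TJ(a_i-a_k)=1$. This normalization is invariant under cyclic permutations of $i,j,k$. For $\eta>0$ put
$$T=J-\eta I,\qquad g_m=Th_m,\qquad \mu_{ml}=(a_l-a_m)^Tg_m .$$
Then
$$\mu_{ij}=C_{ik}+\eta\left(C_{ij}+\tfrac12C_{ik}\right),\qquad \mu_{ik}=-C_{ij}+O(\eta),$$
and likewise cyclically. Fix $\eta$ so small that
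$$\mu_{ij},\mu_{jk},\mu_{ki}>0,\qquad\mu_{ik},\mu_{ji},\mu_{kj}<0,\qquad \rho=\frac{|\mu_{ik}\mu_{ji}\mu_{kj}|}{\mu_{ij}\mu_{jk}\mu_{ki}}>1 .$$

We use the familiar piecewise linear approximation near a heteroclinic cycle (compare [4, 12]):
$$s'\in\mathrm{conv}\{g_m:a_m^Ts=\max_la_l^Ts\},\qquad s\in\mathbb R^2. \tag{18}$$
For $s\neq0$ only $i,j,k$ can attain the maximum. This divides the plane into three sectors $S_i,S_j,S_k$.

The function $(a_j-a_i)^Ts$ increases strictly along both $g_i$ and $g_j$. So the ray $S_i\cap S_j$ is crossed transversally from $S_i$ to $S_j$, and the same holds cyclically. A solution that enters $S_i$ with $(a_i-a_j)^Ts=\gamma>0$ leaves it after time $\gamma/\mu_{ij}$, with $(a_i-a_k)^Ts=\gamma|\mu_{ik}|/\mu_{ij}$.

Thus solutions of (18) with $s(0)\ne0$ are unique in forward time, and each full turn multiplies $s$ by $\rho$. In backward time they reach the origin after a finite time $W(s(0))$, given by a geometric series. With $W(0)=0$, the function $W$ is continuous, positive away from the origin, and positively homogeneous of degree one. It satisfies $W(s(t))=W(s(0))+t$ along these solutions.

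Now consider (15) for the matrix
$$A_\varepsilon=FTF^TM^T-\varepsilon\Sigma,\qquad\varepsilon>0 .$$
It belongs to $K(M)$, because $(MA_\varepsilon)^S=-\eta(MF)(MF)^T-\varepsilon I$. The matrix $F$ has rank two. Let $F^+$ be a left inverse, and put $s=F^+u$ and $y=u-Fs$. Then
$$s'=\sum_m\sigma_mg_m+O(\varepsilon),\qquad |y'|\le C_0\varepsilon,$$
uniformly in $u$, for some constant $C_0$.

We assert that there is $\delta>0$ such that, for $0<\varepsilon\le\delta$, every solution and every $t_0$ satisfy
$$R:=W(s(t_0))\ge1/\delta,\quad|y(t_0)|\le\delta R\quad\Longrightarrow\quad W(s(t_0+R))\ge\tfrac32R. \tag{19}$$
If not, take counterexamples with $\delta\to0$. The functions $t\mapsto u(t_0+Rt)/R$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. A subsequence converges uniformly to a function $F\tilde s(t)$, with $W(\tilde s(0))=1$ and $W(\tilde s(1))\le3/2$.

The coordinates of $F\tilde s$ are $(a_m-a_0)^T\tilde s$, and $R\to\infty$. Hence $\sigma_m\to0$ uniformly near any time at which $a_m^T\tilde s$ is not maximal. So $\tilde s$ solves (18) almost everywhere, and $W(\tilde s(1))=2$. This contradiction proves (19).

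Fix $\varepsilon\in(0,\delta]$ with $C_0\varepsilon\le\delta/2$. Under the hypotheses of (19),
$$|y(t_0+R)|\le\tfrac32\delta R\le\delta\,W(s(t_0+R)),$$
so (19) can be iterated. A solution with $y(0)=0$ and $W(s(0))\ge1/\delta$ is therefore unbounded, contrary to (b). $\triangleleft$

*Step 3: Conclusion.* For linearly independent $p,q\in\mathbb R^n$, take $a_0=0$ and $a_m=((\Sigma p)_m,(\Sigma q)_m)^T$ for $m\ge1$. The columns of the matrix in Claim 3 are
$$\begin{bmatrix}-1_n^Tp\\p\end{bmatrix},\qquad\begin{bmatrix}-1_n^Tq\\q\end{bmatrix},\qquad\begin{bmatrix}0\\q\circ\Sigma p-p\circ\Sigma q\end{bmatrix}.$$
The first two are independent, so the third is a combination of them. Its entries therefore sum to zero, which gives $q^T\Sigma p=p^T\Sigma q$. Thus $\Sigma$ is symmetric.

If $n\ge3$, take $p=e_i$ and $q=e_j+e_k$ with distinct $i,j,k\ge1$. Comparing entries $j$ and $k$ gives $\Sigma_{ji}=\Sigma_{ki}$. Hence $M$ is orthocentric for every $n\ge2$.

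By symmetry and Step 1,
$$u^TMu=\sum_{0\le j<m\le n}c_{jm}(u_j-u_m)^2\ge0,$$
so the invertible matrix $M$ is positive definite. Suppose $d_m<0$ for some $m$. Then all other $d_j$ are positive. For two further indices $i\ne j$, formula (16) shows that $c_{ij}$ and $c_{im}$ have opposite signs. This contradicts Step 1 and proves (c). $\triangleleft$

### 4.4. Proof of Theorem 3

Proposition 1 gives (c)$\Rightarrow$(a). Competitive matrices have $r\in\mathbb R^n_+$, so (a)$\Rightarrow$(b).

Assume (b). By the last assertion of Theorem 1, $M$ is orthocentric. Suppose that one of $d_1,\dots,d_n$ is negative, say $d_1<0$. Then all other $d_j$, including $d_0$, are positive. Since $\det\Sigma>0$, formula (16) gives $b>0$ and $c_{j2}<0$ for $j\notin\{1,2\}$.

Choose $\nu\in\mathcal C$. Define $x^*$ by taking $x_1^*>0$ small, $x_2^*=0$, and $x_3^*=\dots=x_n^*>0$ such that $z=x^*-1_n$ satisfies $\nu^Tz=0$. If $x_1^*$ is small enough, then
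$$z^TMe_2\ge-c_{02}-c_{12}x_1^*>0 .$$
Lemma 1 gives $A\in K(M)$ with $Az=-e_2$.

For large $\lambda$, the matrix $A-\lambda\Sigma\nu\nu^T$ is competitive, belongs to $K(M)$, and still maps $z$ to $-e_2$. By Lemma 3, the corresponding system has an interior solution that is not persistent. This contradicts (b). $\triangleleft$

## 5. Conclusions

For three or more species, a constant multiplier excludes interior cycles exactly when it is orthocentric. Among the symmetric positive definite multipliers of this kind, the signs of $d_0,\dots,d_n$ decide whether global stability follows for all systems or for all competitive systems. A stronger general criterion must therefore use more than one inequality $(MA)^S\prec0$. The recent proof that D-stability suffices for three species [14], which adds a nonlinear correction to Volterra's function, is an example of such a criterion.

The competitive systems with periodic orbits in Theorem 1 have bounded solutions, but we have not shown that they can be chosen permanent. It remains open whether some non-orthocentric positive definite multiplier guarantees global attractivity within the class of permanent systems.
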